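# iDefer: Differentially Private Marginals with Small Relative Errors in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A published count has relative error at most $\zeta$ if it is within $\zeta\max\{r,\delta\}$ of the true count $r$. The smaller the *sanity bound* $\delta$, the more counts are usable. For the $k$-way marginals of a large dataset with $d$ binary attributes, the known way to push $\delta$ polynomially below the noise needed for uniform absolute accuracy takes time exponential in $d$.

This paper presents *iDefer*, which does so in expected polynomial time, with real arithmetic, for every fixed $k\ge2$. With high probability, every cell has relative error at most $\zeta$. The sanity bound is $\tilde O(d^{3k/8+1/2}/(\epsilon\zeta^2))$ under $\epsilon$-differential privacy and $\tilde O(d^{3k/8}/(\epsilon\zeta^2))$ under approximate differential privacy, whatever the number of tuples. For constant $\epsilon$ and $\zeta$, both are smaller, by a factor of $d^{k/8}$ up to logarithms, than the absolute error that even inefficient private algorithms must incur on large datasets. The output consists of counts rather than synthetic tuples, and we do not show that the exponents are optimal.

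**Keywords:** Differential Privacy, Relative Error, Marginals

## 1. INTRODUCTION

Consider a registry that records $d$ diagnoses per patient and publishes how often each pair occurs together. An error of a thousand is harmless for a pair shared by a million patients, and it erases a pair shared by two hundred. Xiao, Bender, Hay, and Gehrke [24] therefore proposed to judge private releases by their *relative* errors, with marginals as the main application. Their *iReduct* algorithm shifts the privacy budget toward the marginals that appear to need it most.

Shifting the budget cannot help when every marginal contains small counts. Ghazi et al. [9] showed that much more is possible: under approximate differential privacy, their PREM algorithm needs a sanity bound of only about $\sqrt d$. PREM keeps a weight for each of the $2^d$ possible tuples, however, and its authors ask for efficient algorithms for specific query families. The efficient algorithms known for marginals control absolute error, which either grows with the number $n$ of tuples or is as large as that of Gaussian noise.

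**Our Contributions.** We show that relative error is polynomially cheaper than absolute error for polynomial-time algorithms too. This holds for all cells simultaneously, and under the pure privacy notion used in [24]. Table 1 gives the comparison.

| Method | Privacy | Sanity bound | For $k=2$ | Time in $d$ |
|---|---|---|---|---|
| Laplace noise [6], *iReduct* [24] | pure | $d^k$ | $d^2$ | polynomial |
| Best absolute error for all $n$ [13, 18] | pure | $d^{(k+1)/2}$ | $d^{3/2}$ | unrestricted |
| PREM [9]; also [8, 25] | pure | $\sqrt{nd}$ | $\sqrt{nd}$ | at least exponential |
| ***iDefer*** | pure | $d^{3k/8+1/2}$ | $d^{5/4}$ | expected polynomial |
| Gaussian noise | approximate | $d^{k/2}$ | $d$ | polynomial |
| Relaxed projection [7] | approximate | $\sqrt n\,d^{\lceil k/2\rceil/4}$ | $\sqrt n\,d^{1/4}$ | polynomial |
| PREM [9] | approximate | $d^{1/2}$ | $d^{1/2}$ | exponential |
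| ***iDefer*** | approximate | $d^{3k/8}$ | $d^{3/4}$ | polynomial |

**Table 1: Worst-case bounds for binary attributes and constant $k,\epsilon,\zeta$, omitting logarithms**

The result follows from a general reduction (Section 4). Suppose that we can optimize linear functions over a convex set of width $w$ that contains the answer vector of every tuple. Then we can achieve a sanity bound of about $\sqrt w$ under approximate privacy. Pure privacy costs roughly a further square root of the bit length of a tuple.

The reduction has two components. *PhantomPick* selects badly predicted queries and charges each tuple only for the selected queries that it satisfies. The charges combine at a square-root rate, even under pure privacy. *Predict* learns from the selections quickly enough to keep the average charge near $w$, however large the dataset is. Section 5 supplies suitable convex sets for marginals.

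## 2. PRELIMINARIES

### 2.1 Problem Formulation

A dataset $T$ is a multiset of $n$ tuples from a finite domain $X$. The workload is a sequence $Q=[q_1,\dots,q_m]$ of predicates $q_j:X\to\{0,1\}$, with $q_j(T)=\sum_{x\in T}q_j(x)$. We write $f(x)=(q_1(x),\dots,q_m(x))$. Two datasets are *neighboring* if one results from the other by replacing one tuple.

**DEFINITION 1 (DIFFERENTIAL PRIVACY [6]).** *An algorithm $\mathcal G$ is $(\epsilon,\gamma)$-differentially private if*
$$\Pr[\mathcal G(T)\in E]\le e^\epsilon\Pr[\mathcal G(T')\in E]+\gamma$$
*for all neighboring $T,T'$ and all events $E$. The case $\gamma=0$ is called pure, or $\epsilon$-differential privacy.*

Following [24], we reserve the letter $\delta$ for the sanity bound.

**DEFINITION 2 (RELATIVE ACCURACY).** *Answers $Y_1,\dots,Y_m$ are $(\zeta,\delta)$-accurate if $|Y_j-q_j(T)|\le\zeta\max\{q_j(T),\delta\}$ for every $j$.*

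In particular, such answers have an "overall error" of at most $\zeta$ in the sense of [24], since that measure is an average of relative errors.

Throughout, $\epsilon,\zeta\in(0,1]$, the failure probability is $\beta\in(0,1/2]$, and
$$L=\ln\frac{2m}{\epsilon\zeta\beta}.$$
Running times assume exact real arithmetic and exact sampling from elementary distributions.

### 2.2 Relaxations

**DEFINITION 3 (RELAXATION AND WIDTH).** *A relaxation of $Q$ is a compact convex set $K\subseteq[0,1]^m$ that contains $0$ and $f(x)$ for every $x\in X$. Let $U(g)=\max_{y\in K}\langle g,y\rangle$. The width of $K$ is $\mathbb E\,U(G)$, where $G$ is uniform in $\{-1,1\}^m$.*

Our algorithm is given an upper bound $w\in[1,m]$ on the width. It accesses $K$ only by evaluating $U$ to inverse-polynomial additive accuracy.

## 3. FIRST-CUT SOLUTIONS

### 3.1 Uniform Absolute Accuracy

Absolute error $\alpha$ on every query implies $(\zeta,\alpha/\zeta)$-accuracy. For $k$-way marginals of large datasets, this approach stops at $\tilde\Omega(d^{k/2})$ under approximate privacy [16]. Under pure privacy it stops sooner.

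**PROPOSITION 1 (LIMIT OF ABSOLUTE ACCURACY).** *Fix $k\ge2$, and let $d$ be sufficiently large. For some $n=\Theta(d^k/\epsilon)$, the following holds. If an $\epsilon$-differentially private algorithm has, on every dataset of $n$ tuples with $d$ binary attributes, probability at least $1/2$ of answering all $k$-way cells within $\alpha$, then $\alpha=\Omega(d^{(k+1)/2}/\epsilon)$.*

This is a packing bound of a known kind [13, 18]. Appendix A proves it so that our comparison can be checked.

### 3.2 Iterative Correction

A second approach keeps a public prediction of the answers, privately selects a badly predicted query, and corrects the prediction [12]. It faces two obstacles. The usual predictor stores a distribution over $X$. Moreover, a dataset with many small subpopulations may need many corrections, and ordinary composition charges every tuple for all of them.

Under approximate privacy, one can charge a tuple only for the queries that it satisfies [4, 9, 15]. Under pure privacy this is more delicate, because the fact that a tuple's queries were *never* selected is also evidence about that tuple. The next section removes both obstacles.

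## 4. ITERATIVE DEFERRAL

*iDefer* works in stages, each of which fits a prediction to a set of *active* tuples. A tuple that satisfies too many selected queries is *deferred* to the next stage. We show that at most half of a stage's capacity is deferred, so logarithmically many stages suffice. Sections 4.1 and 4.2 describe the two components, and Section 4.3 combines them.

### 4.1 Rationale of *PhantomPick*

**DEFINITION 4 (SELECTION PROCESS).** *A selection process has a bounded number of rounds. Before round $t$, the earlier outcomes $o_1,\dots,o_{t-1}$ determine whether it ends. If it continues, they also determine a finite set of candidates, and numbers $c_t(o)\in\mathbb R$ and $z_t(o,x)\in[-1,1]$ for each candidate $o$ and each $x\in X$. The score of $o$ is*
$$s_t(o)=c_t(o)+\sum_{x\in T}z_t(o,x).$$
*The process has load at most $H$ if $\sum_t z_t(o_t,x)^2\le H$ for every $x\in X$ and every complete sequence of outcomes.*

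The load counts only the candidates actually selected, so it can be far smaller than the number of rounds.

*PhantomPick* modifies the exponential mechanism [17]. Before the first round, it draws an integer $R\ge0$ with $\Pr[R=r]=2^{-r-1}$. It then draws a list $\omega$ of $R$ independent uniform pairs $(x_r,\tau_r)\in X\times\{-1,1\}$, called *phantoms*. The list is kept secret and reused in all rounds. In round $t$, candidate $o$ is chosen with probability proportional to
$$\exp\big(s_t(o)/b\big)\prod_{r=1}^R\big(1+u\,\tau_r\,z_t(o,x_r)\big).\tag{1}$$

On average there is one phantom, so accuracy barely changes. Its purpose is that any sequence of outcomes that points strongly to $x$ is better explained by a phantom equal to $x$.

We use two modes:

- In *pure mode*, $\Lambda=\ln(4|X|)$.
- In *approximate mode*, $\Lambda=\ln(4/\gamma)$ for a given $\gamma\in(0,1)$, and $\omega$ is always empty.

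**THEOREM 1 (PRIVACY OF *PhantomPick*).** *Consider a selection process with load at most $H$, where $H\ge4\Lambda$. Let $u=\sqrt{\Lambda/H}$ and $b=8\sqrt{\Lambda H}/\epsilon$. The sequence of outcomes is $(\epsilon/2)$-differentially private in pure mode, and $(\epsilon/2,\gamma)$-differentially private in approximate mode.*

PROOF. Note that $u\le1/2$, $u^2H=\Lambda$, and $ub=8\Lambda/\epsilon\ge1$. The process is defined for datasets of every size. Let $T'$ result from $T$ by adding ($\tau=1$) or deleting ($\tau=-1$) one copy of $x$.

Fix a complete sequence of outcomes and a list $\omega$. Let $P(T,\omega)>0$ be the probability of the sequence. Let $\mu_t$ be the distribution (1) for $T$ and $\omega$, given the earlier outcomes. Put
$$z_t=z_t(o_t,x),\qquad \bar z_t=\mathbb E_{o\sim\mu_t}z_t(o,x),\qquad S=\tau\sum_t(z_t-\bar z_t).$$
Jensen's inequality, applied to each denominator, gives
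$$\frac{P(T',\omega)}{P(T,\omega)}=\prod_t\frac{e^{\tau z_t/b}}{\mathbb E_{o\sim\mu_t}e^{\tau z_t(o,x)/b}}\le e^{S/b}.\tag{2}$$
Let $\omega^+$ be $\omega$ with $(x,\tau)$ appended. Since $v-v^2\le\ln(1+v)\le v$ for $|v|\le1/2$,
$$\frac{P(T,\omega^+)}{P(T,\omega)}=\prod_t\frac{1+u\tau z_t}{1+u\tau\bar z_t}\ge\exp\Big(uS-u^2\sum_tz_t^2\Big)\ge e^{uS-\Lambda}.\tag{3}$$

*Pure mode.* Let $\pi$ be the distribution of $\omega$, and let $P(T)=\sum_\omega\pi(\omega)P(T,\omega)$. Write $\mathbb E^*$ for the average over $\omega$ with weights $\pi(\omega)P(T,\omega)/P(T)$. The map $\omega\mapsto\omega^+$ is injective, and $\pi(\omega)=4|X|\,\pi(\omega^+)=e^\Lambda\pi(\omega^+)$. By (3),
$$\mathbb E^*e^{uS}\le\frac{e^{2\Lambda}}{P(T)}\sum_\omega\pi(\omega^+)P(T,\omega^+)\le e^{2\Lambda}.$$
By (2) and the concavity of $v\mapsto v^{1/(ub)}$,
$$\frac{P(T')}{P(T)}\le\mathbb E^*e^{S/b}\le e^{2\Lambda/(ub)}=e^{\epsilon/4}.$$
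A replacement is a deletion followed by an addition, so it costs $\epsilon/2$.

*Approximate mode.* Take $\omega$ empty. Multiplying (3) by $P(T,\omega)$ and summing over all sequences gives $\mathbb E_Te^{uS}\le e^\Lambda$. If $S>b\epsilon/4$, then $ub\ge1$ implies $e^{S/b}\le e^{\epsilon/4}e^{uS-2\Lambda}$. Hence (2) gives, for every event $E$,
$$\Pr_{T'}[E]\le e^{\epsilon/4}\Pr_T[E]+e^{\epsilon/4-\Lambda}.$$
Two applications give the factor $e^{\epsilon/2}$ and the additive term $(1+e^{\epsilon/4})e^{\epsilon/4}\gamma/4\le\gamma$. □

### 4.2 Implementing *Predict*

The predictor's state is a public vector $g\in\mathbb R^m$. Let $\xi$ have independent Laplace coordinates of scale 1, and let $\mathbf e_j$ be the $j$-th unit vector. Define
$$\Phi(g)=\mathbb E\,U(g+\xi),\qquad p_j(g)=\mathbb E\,\partial_jU(g+\xi),\qquad W=(1+\ln m)\,w.$$
Here $\partial_j$ denotes the right partial derivative. It exists because $U$ is convex, and it lies in $[0,1]$ because $K\subseteq[0,1]^m$.

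**LEMMA 1 (PROPERTIES OF $\Phi$).** *For all $g$, $j$, $x\in X$, and $s\in\mathbb R$:*

1. $\Phi(g)\ge\max\{0,\langle g,f(x)\rangle\}$;
2. $\Phi(0)\le W$;
3. $\Phi(g+s\mathbf e_j)-\Phi(g)\le p_j(g)(e^s-1)$.

PROOF. Jensen's inequality gives $\Phi(g)\ge U(g)$. Part 1 follows because $0$ and $f(x)$ belong to $K$.

For part 2, write $\xi_j=a_jG_j$, with magnitudes $a_j$ and independent uniform signs $G_j$. The average of $U(\xi)$ over the signs is convex and even in each $a_j$, and hence nondecreasing for $a_j\ge0$. It is therefore at most $w\max_ja_j$. The expected maximum of $m$ standard exponential variables is at most $1+\ln m$.

For part 3, shifting a Laplace density by $t$ changes it by a factor between $e^{-|t|}$ and $e^{|t|}$. As $\partial_jU\ge0$,
$$e^{-|t|}p_j(g)\le p_j(g+t\mathbf e_j)\le e^{|t|}p_j(g).\tag{4}$$
By Fubini's theorem, $\Phi(g+s\mathbf e_j)-\Phi(g)=\int_0^sp_j(g+t\mathbf e_j)\,dt$. Apply the upper bound in (4) if $s\ge0$, and the lower bound otherwise. □

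Part 3 is what suits $\Phi$ to relative error: the second-order cost of an update is proportional to the predicted answer.

*Predict*$(g,N)$ returns a vector $\hat y\ge0$ such that, with high probability,
$$|\hat y_j-2Np_j(g)|\le1/2\quad\text{for all }j.\tag{5}$$
To implement it, let $\kappa=1/(16N)$. The random quotient
$$\big(U(g+\xi+\kappa\mathbf e_j)-U(g+\xi)\big)/\kappa$$
lies in $[0,1]$. By (4), its mean is within $\kappa$ of $p_j(g)$. By Hoeffding's inequality, $O(N^2\log(2m/\beta'))$ samples estimate all $m$ means within $\kappa$, except with probability $\beta'$. Evaluating $U$ to accuracy $\kappa^2/2$ adds an error of at most $\kappa$. We multiply the estimates by $2N$ and replace negative values by zero. The total error is at most $6N\kappa<1/2$. *Predict* never reads $T$.

### 4.3 The *iDefer* Algorithm

Figure 1 gives the algorithm. Its parameters, none of which depends on $n$, are
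$$\eta=\frac\zeta8,\qquad a=\frac{2m}{\epsilon}\ln\frac{4m}\beta,\qquad J=1+\Big\lceil\log_2\frac{3am}\zeta\Big\rceil,$$
$$h=\Big\lceil\frac{22W}{\eta^2}\Big\rceil,\qquad H=\max\{Jh,4\Lambda\},\qquad M=\Big\lceil\frac{3\cdot2^JW}\eta\Big\rceil,$$
$$r_0=\Big\lceil\log_2\frac4\beta\Big\rceil,\qquad \Delta=b\ln\frac{8mJM\,3^{r_0}}\beta,$$
with $u$ and $b$ as in Theorem 1.

```
Algorithm iDefer (T, Q, K, ε, ζ, β)
 1. Y_j = q_j(T) + Laplace noise of scale 2m/ε, for every j
 2. Q' = { j : Y_j < 2a/ζ };  reset Y_j = 0 for j in Q'
 3. draw the phantoms (pure mode only);  mark every x in X active
 4. for stage ℓ = 1, ..., J
 5.    N = 2^(J−ℓ);  g = 0;  every x has 0 hits
 6.    repeat at most M times
 7.       ŷ = Predict(g, N)
 8.       F_j = number of active tuples of T that satisfy q_j
 9.       use PhantomPick to choose among
             STOP, with score Δ + 2, and
             (j, σ) for j in Q', σ = ±1, with score σ(F_j − ŷ_j) − 2η ŷ_j
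10.       if STOP is chosen, leave the loop
11.       g_j = g_j + ση
12.       add a hit to every active x with q_j(x) = 1
13.       mark every active x that has h hits as deferred
14.    Y_j = Y_j + ŷ_j for every j in Q'
15.    mark active x as settled, then mark deferred x as active
16. return Y
```
**Figure 1: The *iDefer* Algorithm**

Each $x\in X$ is active, deferred, or settled. Its status depends only on $x$ and the earlier outcomes. An implementation therefore needs to track only the tuples of $T$ and the phantoms.

**THEOREM 2 (PRIVACY OF *iDefer*).** *iDefer is $\epsilon$-differentially private in pure mode, and $(\epsilon,\gamma)$-differentially private in approximate mode.*

PROOF. The workload has sensitivity at most $m$, so Line 1 is $(\epsilon/2)$-differentially private [6]. Fix its output and the coins of *Predict*. All stages together then form one selection process, with
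$$z_t((j,\sigma),x)=\sigma\,q_j(x)\,\mathbf 1[x\text{ is active}],\qquad z_t(\mathrm{STOP},x)=0.$$
Whenever $z_t(o_t,x)\ne0$, the tuple $x$ receives a hit. This happens at most $h$ times per stage, so the load is at most $Jh\le H$. The output is determined by the outcomes and the quantities that we fixed. Theorem 1 and sequential composition finish the proof. □

For accuracy, call a run *good* if the following hold:

- (i) every noise value in Line 1 has magnitude at most $a$;
- (ii) there are at most $r_0$ phantoms;
- (iii) every call to *Predict* satisfies (5);
- (iv) every chosen candidate scores within $\Delta$ of the best candidate in its round.

Conditions (i) and (ii) each fail with probability at most $\beta/4$. The same holds for (iii) if we set $\beta'=\beta/(4JM)$. Given (ii), the phantom products in (1) differ between candidates by a factor of at most $3^{r_0}$. A round thus violates (iv) with probability at most $2m\,3^{r_0}e^{-\Delta/b}=\beta/(4JM)$. Hence a run is good with probability at least $1-\beta$.

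Call a tuple of $T$ *relevant* if it satisfies some query in $Q'$. Other tuples affect no score and receive no hit.

**LEMMA 2 (ONE STAGE).** *In a good run, suppose that a stage begins with at most $N$ active relevant tuples. Then it defers at most $N/2$ tuples of $T$ and ends with STOP. In its last round,*
$$|F_j-\hat y_j|\le2\eta\hat y_j+2\Delta+2\quad\text{for all }j\in Q'.\tag{6}$$

PROOF. Consider the potential
$$\Psi=2N\Phi(g)-\sum_{x}\langle g,f(x)\rangle,$$
where the sum is over the active relevant tuples. By Lemma 1, initially $\Psi\le2NW$, and at all times
$$\Psi\ge N\Phi(g)\ge0.\tag{7}$$

*Updates decrease the potential.* Suppose that $(j,\sigma)$ is chosen, with score $s$. Comparing with STOP, condition (iv) gives $s\ge2$. Let $y_j=2Np_j(g)$. By Lemma 1 and $e^{\sigma\eta}-1\le\sigma\eta+\eta^2$, Line 11 decreases $\Psi$ by an amount
$$D\ge\eta\big(\sigma(F_j-y_j)-\eta y_j\big)\ge\eta\,(s+\eta\hat y_j-1)\ge\eta\,(s/2+\eta\hat y_j).$$
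The second inequality uses (5). Also $|F_j-\hat y_j|=s+2\eta\hat y_j$, so $F_j\le s+2\hat y_j$. Therefore
$$D\ge\eta\qquad\text{and}\qquad D\ge\eta^2F_j/2.\tag{8}$$

*Deferrals increase it only mildly.* Suppose that Line 13 defers $n_t$ tuples of $T$ in round $t$. Each raises $\Psi$ by $\langle g,f(x)\rangle\le\Phi(g)$. Applying (7) just after Line 11 gives
$$\Psi_{t+1}\le(1+n_t/N)(\Psi_t-D_t).$$
Let $\Pi_t=\prod_{i<t}(1+n_i/N)$. Since $\sum_in_i\le N$, we have $\Pi_t\le e$, and so
$$\Psi_{t+1}/\Pi_{t+1}\le\Psi_t/\Pi_t-D_t/e.$$
Summing and using $\Psi\ge0$ yields $\sum_tD_t\le2eNW\le5.5\,NW$.

*Counting rounds and hits.* By (8), there are at most $5.5\,NW/\eta<M$ updates. The stage therefore ends with STOP. In that round all scores are at most $2\Delta+2$ by (iv), which is (6).

An update on query $j$ gives exactly $F_j$ hits to tuples of $T$. By (8), the total number of hits is at most $11NW/\eta^2\le Nh/2$. Each deferred tuple has $h$ hits, so at most $N/2$ tuples are deferred. □

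**THEOREM 3 (ACCURACY OF *iDefer*).** *Let $Q$ have a relaxation of width at most $w$. On every dataset, with probability at least $1-\beta$, iDefer is $(\zeta,\delta)$-accurate for*
$$\delta=O\left(\frac{L^3\sqrt{w\Lambda}}{\epsilon\zeta^2}+\frac{L^2\Lambda}{\epsilon\zeta}\right).$$
*Its expected number of steps is polynomial in $n$, $m$, $1/\epsilon$, $1/\zeta$, and $\log(1/\beta)$. Here a step may evaluate a query on a tuple, draw a uniform tuple, or evaluate $U$ to inverse-polynomial accuracy.*

PROOF. Consider a good run. If $j\notin Q'$, then $q_j(T)\ge2a/\zeta-a\ge a/\zeta$. The error of $Y_j$ is then at most $a\le\zeta q_j(T)$.

If $j\in Q'$, then $q_j(T)\le3a/\zeta$. So there are at most $3am/\zeta\le2^{J-1}$ relevant tuples, and Lemma 2 applies to every stage by induction. The last stage has $N=1$ and defers no tuple of $T$. Thus each tuple is settled in exactly one stage, and the final values of $F_j$ in the $J$ stages add up to $q_j(T)$.

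Let $E_j=|Y_j-q_j(T)|$. Summing (6) over the stages gives
$$E_j\le2\eta Y_j+2J(\Delta+1)\le\tfrac\zeta4\big(q_j(T)+E_j\big)+2J(\Delta+1).$$
With $\delta=4J(\Delta+1)/\zeta$, it follows that
$$E_j\le\tfrac13\zeta q_j(T)+\tfrac23\zeta\delta\le\zeta\max\{q_j(T),\delta\}.$$

Finally, $J=O(L)$, $\Delta=O(bL)$, and $H=O(wL^2/\zeta^2+\Lambda)$, which gives the bound on $\delta$. Both $2^J$ and $M$ are polynomially bounded, and $\mathbb E R\le1$, which gives the bound on the number of steps. □

## 5. CASE STUDY: PRIVATE MARGINALS

### 5.1 The Workload

Let there be $d$ attributes, each with $A\ge2$ values; smaller domains can be padded. Put $\nu=dA$. Encode a tuple by the vector $\bar x\in\{0,1\}^\nu$ that marks its $d$ attribute–value pairs, so that $\|\bar x\|_2^2=d$. We take $f(x)=\bar x^{\otimes k}$. These $m=\nu^k$ queries include every cell of every marginal on at most $k$ attributes.

### 5.2 Relaxations for Marginals

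We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm, so that $\langle B,Y\rangle\le\|B\|\,\|Y\|_*$. We use two standard facts:

- **(F1)** A $P\times P$ matrix $G$ of independent uniform signs has $\mathbb E\|G\|^4=O(P^2)$. This follows by integrating the tail bound in [22, Theorem 4.4.5].
- **(F2)** For fixed $P\times P$ matrices $B_i$ and independent uniform signs $\tau_i$, we have $\mathbb E\|\sum_i\tau_iB_i\|\le\big(2\ln(2P)\sum_i\|B_i\|^2\big)^{1/2}$ [20, Theorem 4.1.1].

**PROPOSITION 2 (WIDTH OF MARGINALS).** *For $k\ge2$, the workload has a relaxation of width $O(d^{k/2}\nu^{k/4}\ln^{1/4}m)$ for which $U$ can be evaluated to inverse-polynomial accuracy in polynomial time.*

PROOF. Let $c=\lfloor k/2\rfloor$, $P=\nu^c$, and $v=\bar x^{\otimes c}$. Then $\|v\|_2^2=d^c$.

*Even $k$.* View $f(x)$ as the matrix $vv^\top$, and take
$$K=\{Y\in[0,1]^{P\times P}:\|Y\|_*\le d^c\}.$$
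By (F1), the width is at most $d^c\,\mathbb E\|G\|=O(d^{k/2}\nu^{k/4})$.

*Odd $k$.* View a point $Y$ as $\nu$ matrices $Y_i\in\mathbb R^{P\times P}$, so that $f(x)_i=\bar x_ivv^\top$. For a $P^2\times P^2$ matrix $Z$, define its rearrangement by
$$Z^\flat[(r,r'),(s,s')]=Z[(r,s),(r',s')].$$
Let $K$ consist of all $Y\in[0,1]^m$ for which some symmetric $Z$ and some $t_1,\dots,t_\nu$ satisfy
$$\sum_it_i\le d,\quad \operatorname{tr}Z\le d^{2c},\quad \|Z^\flat\|_*\le d^{2c},\quad \begin{pmatrix}t_i&\operatorname{vec}(Y_i)^\top\\ \operatorname{vec}(Y_i)&Z\end{pmatrix}\succeq0\ \text{ for all } i.$$
This set is compact and convex, and it contains $0$. It contains $f(x)$, as witnessed by $t_i=\bar x_i$ and $Z=Z^\flat=(v\otimes v)(v\otimes v)^\top$.

Let $G_1,\dots,G_\nu$ be independent sign matrices, and let $B=\sum_i\big(G_i\otimes G_i-\mathbb E[G_i\otimes G_i]\big)$. For $Y\in K$, the semidefinite constraints give
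$$\langle G_i,Y_i\rangle^2\le t_i\operatorname{vec}(G_i)^\top Z\operatorname{vec}(G_i)=t_i\langle G_i\otimes G_i,Z^\flat\rangle.$$
By the Cauchy–Schwarz inequality,
$$\langle G,Y\rangle^2\le d\sum_i\langle G_i\otimes G_i,Z^\flat\rangle=d\big(\nu\operatorname{tr}Z+\langle B,Z^\flat\rangle\big)\le d^k(\nu+\|B\|).$$
Symmetrization, (F2), the identity $\|G_i\otimes G_i\|=\|G_i\|^2$, and (F1) give
$$\mathbb E\|B\|\le2\,\mathbb E\Big\|\sum_i\tau_i\,G_i\otimes G_i\Big\|=O\big(P\sqrt{\nu\ln m}\big)=O\big(\nu^{k/2}\sqrt{\ln m}\big).$$
Since $\nu\le\nu^{k/2}$, the bound on the width follows.

*Evaluation.* In both cases, $U$ is the value of a convex program of polynomial size. Its feasible region is polynomially bounded, and its constraints can be separated by spectral computations. The region also contains an explicit ball of inverse-polynomial radius. For the center, take all entries of $Y$ equal to a sufficiently small inverse polynomial and, in the odd case, $t_i=1/(2A)$ and $Z=I/(2P^2)$. The ellipsoid method therefore applies [11]. □

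### 5.3 Instantiation of *iDefer*

**THEOREM 4 (MARGINALS IN POLYNOMIAL TIME).** *Let $k\ge2$, and consider datasets with $d$ attributes of at most $A$ values each, where $A\ge2$. Put $L=\ln\big(2(dA)^k/(\epsilon\zeta\beta)\big)$. All marginals on at most $k$ attributes can be released in expected time polynomial in $n$, $(dA)^k$, $1/\epsilon$, $1/\zeta$, and $\log(1/\beta)$, so that with probability at least $1-\beta$ the answers are $(\zeta,\delta)$-accurate, where*

1. *under $\epsilon$-differential privacy,*
$$\delta=O\left(\frac{d^{3k/8+1/2}A^{k/8}\sqrt{\ln A}\;L^4}{\epsilon\zeta^2}\right);$$
2. *under $(\epsilon,\gamma)$-differential privacy with $0<\gamma<1$,*
$$\delta=O\left(\frac{d^{3k/8}A^{k/8}\sqrt{\ln(4/\gamma)}\;L^4}{\epsilon\zeta^2}\right).$$

PROOF. Apply Theorem 3 with Proposition 2, which gives $\sqrt w=O(d^{3k/8}A^{k/8}L^{1/8})$. In pure mode, $\Lambda=\ln(4A^d)$. For part 2, use approximate mode if $1/\gamma\le A^d$, and pure mode otherwise. In every case $\Lambda=O(d\ln A)=O(d^{3k/4}A^{k/4})$, so the second term of Theorem 3 is absorbed in the stated bound. □

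## 6. RELATED WORK

The error measure, and the idea of starting from rough Laplace estimates, come from *iReduct* [24]. PREM [9] is the closest result on relative error. It also corrects multiplicative violations and disposes of a constant fraction of the data in each stage. Its approximate-privacy bound is better than ours, at the price of exponential time.

Dwork, Nikolov, and Talwar [7] introduced convex relaxations for releasing marginals with small absolute error, and Cohen-Addad et al. [5] developed the approach further. The relaxations in Proposition 2 are of a standard type. In particular, the Cauchy–Schwarz step for odd $k$ is familiar from random formula refutation and tensor completion [2]. Efficient pure-private algorithms for root-mean-square absolute error are studied in [18, 26].

Charging a tuple only for the queries that hit it, and removing it once it reaches a quota, is due to Kaplan, Mansour, and Stemmer [15]; see also Cohen and Lyu [4]. Those analyses give approximate privacy. Ghazi et al. [10] obtain pure privacy for one-sided threshold tests, whereas we need corrections in both directions.

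Fitzsimons [8] and Zou [25] obtained square-root rates for absolute error under pure privacy. The former uses an envelope of likelihoods of selection-only transcripts, and the latter uses input smoothing. Both take time at least $|X|$. Theorem 1 shares their idea of comparing a transcript with perturbed versions of the mechanism. It differs in depending only on each tuple's load, and in needing only a constant expected number of random tuples.

The function $\Phi$ is the perturbed-leader potential of Kalai and Vempala [14], in the smoothing form of Abernethy et al. [1]. Vietri et al. [23] used perturbed leaders for private release with absolute error. Lemma 2 uses the potential to bound hits per tuple while the target changes under deferrals.

## 7. CONCLUSIONS

For every fixed $k\ge2$, the $k$-way marginals of binary data can be published in expected polynomial time with a sanity bound polynomially below the best absolute error possible on large datasets. The analysis is asymptotic, and we have not tested the algorithm experimentally.

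We have not determined the best sanity bound achievable in polynomial time. For small constant $\zeta$ and constant $\epsilon$, one-way marginals already force $\Omega(d)$ under pure privacy [13], and $\tilde\Omega(\sqrt d)$ under approximate privacy with negligible $\gamma$ [3]. For two-way marginals, the optimal exponents thus lie in $[1,5/4]$ and $[1/2,3/4]$ respectively.

Finally, the released counts need not be consistent with any table. This cannot be avoided in general: if one-way functions exist, accurate private synthetic data for two-way marginals cannot be generated in polynomial time [21].

## APPENDIX

## A. PROOF OF PROPOSITION 1

Let $B=\lfloor d/k\rfloor$. Treat the attributes as signs, and split $kB$ of them into blocks $x^1,\dots,x^k\in\{-1,1\}^B$. Put $\chi(x)=x^1\otimes\cdots\otimes x^k$ and $\chi(T)=\sum_{x\in T}\chi(x)$. Each coordinate of $\chi(T)$ is a signed sum of $2^k$ cells. Set
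$$c=3^{-k},\qquad n=\Big\lfloor\frac{c^2B^k}{64\epsilon}\Big\rfloor,\qquad \rho=cn\sqrt B.$$

For a sign tensor $G\in\{-1,1\}^{B^k}$ with slices $G_1,\dots,G_B$ along the last index, draw a tuple as follows. The first $k-1$ blocks are uniform. The coordinate $x^k_i$ is the sign of $V_i=\langle G_i,x^1\otimes\cdots\otimes x^{k-1}\rangle$, with ties broken arbitrarily. Let $\mu=\mathbb E\chi(x)$.

Bessel's inequality, applied to each function $x^k_i$, gives $\|\mu\|_2^2\le B$. We also have $\mathbb EV_i^2=B^{k-1}$, and Bonami's inequality [19, Chapter 9] gives $\mathbb EV_i^4\le9^{k-1}(\mathbb EV_i^2)^2$. By Hölder's inequality, $\mathbb E|V_i|\ge cB^{(k-1)/2}$. Hence $\langle G,n\mu\rangle\ge\rho B^{k/2}$.

For $n$ independent draws, $\mathbb E\|\chi(T)-n\mu\|_2^2\le nB^k$, which is at most $\rho^2/16$ for large $d$. Fix a dataset $T_G$ with $\|\chi(T_G)-n\mu\|_2\le\rho/4$.

Suppose that $\alpha\le2^{-k}\rho/(4B^{k/2})$. On $T_G$, with probability at least $1/2$, the algorithm's answers yield a vector $Y$ with $\|Y-n\mu\|_2\le\rho/2$. Then $\langle G,Y\rangle\ge\rho B^{k/2}/2$ and $\|Y\|_2\le2\rho/c$, so
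$$Y\ne0\quad\text{and}\quad\langle G,Y\rangle\ge\tfrac c4B^{k/2}\|Y\|_2.\tag{9}$$

Now run the algorithm on one fixed dataset of size $n$. Applying the privacy inequality $n$ times shows that, for every $G$, event (9) has probability at least $e^{-\epsilon n}/2\ge e^{-c^2B^k/64}/2$. For uniformly random $G$, Hoeffding's inequality bounds its probability by $e^{-c^2B^k/32}$. These bounds are contradictory for large $d$. Therefore
$$\alpha>\frac{2^{-k}\rho}{4B^{k/2}}=\Omega\big(d^{(k+1)/2}/\epsilon\big).\qquad\square$$
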